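# The price of marginal screening for ultrahigh-dimensional survival data

Claude

*Autonomous unpublished manuscript*

**Abstract** Sure screening theorems for censored data usually assume that each active predictor has a large marginal utility. We determine instead how much information is lost by examining predictors one at a time. The risk may be any monotone function of an additive score in independent active covariates, with no moment or smoothness conditions. When failures are rare, we find the exact least marginal information compatible with a given joint information. In Cox-type models whose covariates explain a nonvanishing share of the outcome entropy, the marginals asymptotically retain at least the fraction $1-1/e$ of the joint information, and this constant is best possible. Both results allow informative censoring. Under independent censoring, a rank-based marginal rule attains the corresponding sample sizes and preserves the conditional survival function without any signal condition. By contrast, with $s$ active predictors among $p$, cumulative residual screening can need nearly $s^2\log p$ observations where order $s\log p$ suffices.

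**Keywords** Heavy tails · Marginal screening · Mutual information · Survival data · Ultrahigh-dimensional data

## 1 Introduction

When the number of predictors $p$ is far larger than the sample size $n$, a joint search for the active ones is rarely feasible. Sure independence screening (Fan and Lv 2008) replaces the search by $p$ univariate analyses. Zhu et al. (2011) and Li et al. (2012) developed model-free versions.

For censored outcomes, Zhao and Li (2012) used marginal Cox fits, Gorst-Rasmussen and Scheike (2013) treated single-index hazards, and Song et al. (2014) and Chen et al. (2026) used rank correlations. Zhang et al. (2018) proposed censored cumulative residual independent screening (CCRIS), which needs no moment conditions. As is usual in this literature, their guarantee assumes a lower bound on the marginal utility of each active predictor. It therefore leaves open how much of the signal in a survival model is visible marginally, and how far marginal screening falls short of the best joint method.

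Answers are known for special models. Fletcher et al. (2009) and Genovese et al. (2012) studied the Gaussian linear model. Malyutov and Mateev (1980) showed that marginal decoding is governed by single-variable mutual information. For sparse group testing it comes within a factor $\log 2$ of the optimum (see Scarlett and Cevher 2018). Closest to our inequalities is the theorem of Keller and Klein (2019), which extends Gotsman and Linial (1994). In our terms, it states that the marginals carry a universal fraction of the information in a noiseless threshold function of uniform binary inputs.

We answer the question for every monotone function of a sum of independent components, whatever their distributions. First, for rare failures we find the exact boundary between joint and marginal information. For the Cox, proportional odds and log-normal models, the resulting efficiency bound is $1-1/e\approx0.63$. Second, we prove nonasymptotic inequalities for all failure and censoring rates, which give a screening guarantee with no marginal signal assumption. Third, we show that freedom from moment conditions does not make CCRIS efficient: it loses almost a factor $s$ in sample size in a model from Zhang et al. (2018).

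Section 2 describes the screening procedures, and Sect. 3 states the theoretical results. Two examples are analyzed in Sect. 4, and Sect. 5 concludes. Proofs are in the Appendix.

## 2 Screening procedures

We observe $n\ge2$ independent copies of $(X,\Delta,\mathbf Z)$, where $X=\min(T,C)$, $\Delta=1(T\le C)$ and $\mathbf Z=(Z_1,\dots,Z_p)^{\rm T}$. Here $T$ is the failure time and $C$ the censoring time. Write $S(t|\mathbf Z)=P(T>t|\mathbf Z)$ and $G(t)=P(C\ge t)$. Let $\mathcal A$ be the active set and $s=|\mathcal A|$.

CCRIS ranks predictors by $\|\widehat d_k\|_n^2=n^{-1}\sum_i\widehat d_k(X_i,Z_{ik})^2$. Without censoring, $\widehat d_k(t,z)$ is the empirical covariance of $1(X>t)$ and $1(Z_k<z)$.

We use a likelihood ratio in place of this covariance. Let
$$B_t=1(X\le t,\ \Delta=1).$$
For a partition $\mathcal P$ of the line into $|\mathcal P|$ intervals, let $\widehat I_k(t,\mathcal P)$ be the empirical mutual information between $B_t$ and the interval containing $Z_k$. Define
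$$
\widehat\omega_k=\max_{t,\mathcal P}\{n\widehat I_k(t,\mathcal P)-3|\mathcal P|\log(n+1)\},\qquad
\widehat{\mathcal A}=\{k:\widehat\omega_k\ge\log p\}.
$$
The rule depends only on ranks and failure indicators, and dynamic programming computes it in $O(n^3p)$ operations. It adapts the dynamic slicing statistic of Jiang et al. (2015); screening by empirical information is reviewed by Malyutov (2013). Our contribution is to determine how much information is available to such a rule.

## 3 Theoretical properties

We use the following conditions.

**C1.** The $Z_k$, $k\in\mathcal A$, are independent, and
$$P(T\le t|\mathbf Z)=F(t,R),\qquad R=\sum_{k\in\mathcal A}g_k(Z_k),$$
where the $g_k$ are measurable and $F(t,\cdot):\mathbb R\to[0,1]$ is nondecreasing.

**C2.** $C$ is independent of $(T,\mathbf Z)$.

**C3.** For each $k\in\mathcal A$, the line can be split into at most $m$ intervals on each of which $g_k$ is monotone.

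Condition C1 covers additive-score versions of the Cox, additive hazards, accelerated failure time and transformation models. None of $F$, $g_k$, $m$ and $s$ is assumed known, and all may vary with $n$. We write $\lesssim$ for inequality up to a universal constant.

Fix $t$ with $q=P(B_t=1)\in(0,1)$, and let $H$ be the entropy of $B_t$. With $I(\cdot\,;\cdot)$ denoting mutual information, put
$$I_k=I(B_t;Z_k),\qquad I_{\mathcal A}=I(B_t;\mathbf Z_{\mathcal A}),\qquad \rho=I_{\mathcal A}/H.$$
Thus $\rho$ is the share of the entropy that the active predictors explain jointly. Independence gives $\sum_{k\in\mathcal A}I_k\le I_{\mathcal A}$. Our main result is the sharp reverse inequality. Define
$$
\kappa(\rho)=\begin{cases}\rho+(1-\rho)\log(1-\rho),&0\le\rho\le1-1/e,\\ \rho-1/e,&1-1/e\le\rho\le1.\end{cases}
$$

**Theorem 1** *Consider any sequence of models satisfying C1 with $q\to0$ and*
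$$\log P(T\le t)/\log q\to1.\tag{1}$$

*(i) We have $\sum_{k\in\mathcal A}I_k\ge\{\kappa(\rho)-o(1)\}H$. This also holds with C2 in place of (1).*

*(ii) If $F(t,\cdot)$ is positive and log-concave, then $\sum_{k\in\mathcal A}I_k\ge(1-1/e)I_{\mathcal A}-o(H)$.*

*(iii) For each $\rho_0\in(0,1]$, there is such a sequence satisfying C1–C3, with identically distributed components, for which $\rho\to\rho_0$ and $\sum_{k\in\mathcal A}I_k/H\to\kappa(\rho_0)$. For $\rho_0=1$ it can consist of Cox models.*

Condition (1) holds whenever a fixed fraction of the failures up to time $t$ is observed. The censoring may otherwise depend on $T$ and on all $p$ covariates in any way. Part (ii) applies to the Cox, proportional odds and log-normal models.

The next result holds at every failure rate.

**Theorem 2** *Under C1 and C2,*
$$\rho^2H\lesssim\sum_{k\in\mathcal A}I_k,\tag{2}$$
*and, for every $\mathcal M\subseteq\mathcal A$,*
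$$G(t)\,E\big|S(t|\mathbf Z)-S(t|\mathbf Z_{\mathcal A\setminus\mathcal M})\big|\lesssim\Big(q\sum_{k\in\mathcal M}I_k\Big)^{1/2}.\tag{3}$$

The power $\rho^2$ is optimal, since $\kappa(\rho)\sim\rho^2/2$ as $\rho\to0$. For $\rho=1$ and uniform binary covariates, (2) is equivalent to the lower bound in Theorem 1.1 of Keller and Klein (2019). Inequality (3) says that predictors with little total marginal information can be discarded together. This removes the need for a signal condition.

**Theorem 3** *Assume C1–C3.*

*(i) The expected number of selected predictors that are independent of $(X,\Delta)$ is at most $1/n$.*

*(ii) There is a universal $c_1$ such that, if $k\in\mathcal A$, $0<\epsilon<1$ and*
$$(1-\epsilon)nI_k\ge\log p+c_1\epsilon^{-2}m\log^2n$$
*for some $t$, then $P(k\in\widehat{\mathcal A})\ge1-3n^{-3}$.*

*(iii) With probability at least $1-3n^{-2}$, simultaneously for all $t$,*
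$$G(t)\,E\big|S(t|\mathbf Z)-S(t|\mathbf Z_{\widehat{\mathcal A}})\big|\lesssim\Big\{\frac{q\,s(\log p+m\log^2n)}{n}\Big\}^{1/2},$$
*where the expectation is over a new subject.*

When $p\ge n^2$, no rule that keeps at most $n$ predictors improves on the rate $(s\log p/n)^{1/2}$; see the remark after the proof of Theorem 4.

We next compare the marginal rule with arbitrary rules, model by model. Call a rule $\widetilde{\mathcal A}$ *successful* if $E|\widetilde{\mathcal A}|\le n$ and $P(\mathcal A\subseteq\widetilde{\mathcal A})\to1$, uniformly over sets $\mathcal A$ of size $s$. It may use unlimited computation and know everything except $\mathcal A$.

**Theorem 4** *Assume C1–C3, with $Z_1,\dots,Z_p$ i.i.d. and $g_k=g$. Let $n\to\infty$ with $m\log^2n=o(\log p)$. Fix $\epsilon>0$, and put $n^*=s\log p/I_{\mathcal A}$.*

*(i) $P(\widehat{\mathcal A}=\mathcal A)\to1$ if $n\ge c_2n^*/\rho$, where $c_2$ is universal. If $q\to0$ and $\liminf\rho>0$, it suffices that $n\ge(1+\epsilon)n^*\rho/\kappa(\rho)$. If the assumptions of Theorem 1(ii) also hold, it suffices that*
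$$n\ge(1+\epsilon)\frac{e}{e-1}\,n^*.$$

*(ii) Every successful rule based on the observations of $(B_t,\mathbf Z)$ needs $n\ge\{1-o(1)\}n^*$. If $P(C\le t)=1$ and observed failure times take at most $M$ values, every successful rule based on the full data needs*
$$n\ge\{1-o(1)\}\frac{s\log p}{I_{\mathcal A}+q(1+\log M)}.$$

*(iii) Every successful rule that decides on each $k$ from the observations of $(B_t,Z_k)$ alone needs $n\ge\{1-o(1)\}s\log p/\sum_{k\in\mathcal A}I_k$.*

If $M$ is fixed, $q\to0$ and $\liminf\rho>0$, both bounds in (ii) are asymptotic to $n^*$. In the Cox model, marginal screening then needs at most about $1.58$ times as many subjects as exhaustive search. By (iii) and Theorem 1(iii), no marginal rule improves this factor relative to $n^*$. Some restriction on the failure times is necessary in (ii), because one noiseless continuous response can identify $\mathcal A$.

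## 4 Examples

*Example 1* This example attains the bound of Theorem 1. Let $L\to\infty$ and put
$$s=\lceil L^3\rceil,\quad w=\min(\rho_0,1-1/e),\quad \alpha=(\rho_0-w)/w,\quad \alpha'=(1-\rho_0)/w.$$
Let the $Z_k$ be uniform, and let the nondecreasing step function $g$ take the values $-1$, $s$ and $0$ with probabilities $L/s$, $\alpha e^{-L}/s$ and the remainder. Take $C=t=1$ and $T\in\{1,2\}$, with $F(1,r)=1$ for $r\ge0$ and $F(1,r)=\alpha'e^{-L}$ for $r<0$.

A subject can fail by lacking all protective factors, by carrying one rare factor of large effect, or by chance. Marginal analysis pools these routes, so the last two dilute the signal of the first. The loss is greatest when the first route accounts for the fraction $1-1/e$ of failures.

*Example 2* Example 3 of Zhang et al. (2018) considers
$$\log T=\sum_{k=1}^s\{(1+Z_k)^{-1}+1.5Z_k\}+\varepsilon,\tag{4}$$
and reports that all four methods compared there deteriorate as $s$ grows. For independent covariates we can quantify the loss of CCRIS and show that it is avoidable.

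**Theorem 5** *In model (4), let $Z_1,\dots,Z_p,\varepsilon$ be independent standard normal, with no censoring. Let $s\to\infty$, $s\le n$ and $n^2\le p\le e^n$. If $n=o(s^2\log p/\log^2s)$, the probability that CCRIS ranks a given active predictor among its first $n$ tends to zero. In contrast, $P(\widehat{\mathcal A}=\mathcal A)\to1$ if $n\ge c_3s(\log p+\log^2n)$, for a constant $c_3$.*

## 5 Conclusion

For monotone additive risks with independent active covariates, marginal signal is a consequence of joint signal. For rare failures the exact relation is the curve $\kappa$, and a rank-based rule turns the marginal information into the best sample size available to marginal tests of $B_t$.

Some structure is necessary. Correlation can hide an active predictor, as in Example 4 of Zhang et al. (2018), and a parity interaction has no marginal information at all. Theorems 1 and 2 do hold for vector-valued $Z_k$, so dependence and interactions within independent blocks are allowed. We have not treated general dependence among active covariates, found the best constants at fixed $q$, or studied finite-sample performance numerically.

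## Appendix: Theoretic proofs

Let $\ell(x)=x\log x-x+1$, so that ${\rm KL}(Q\|P)=E_P\,\ell(dQ/dP)$. If $P$ is a product measure, then $\sum_k{\rm KL}(Q_k\|P_k)\le{\rm KL}(Q\|P)$. For $x\ge0$ and real $y$, we use the elementary bounds
$$
\ell(x)\ge(\sqrt x-1)^2,\qquad \ell(x)\ge xy-e^y+1,\qquad (x\vee\sqrt x)\log^2x\lesssim(1+\log_+x)\ell(x).\tag{A.1}
$$
For $0\le w\le1$, the power series gives $w^2/2\le\ell(1-w)\le w^2$. Moreover,
$$\ell(1-w+wx)\ge\ell(1-w)\ell(x).\tag{A.2}$$
Indeed, for $0<w<1$ the difference of the two sides vanishes at $x=0$ and has a double zero at $x=1$. Its second derivative changes sign once, from negative to positive, at a point of $(0,1]$.

Put $\gamma(\beta)=\beta-1+e^{-\beta}$. Then $\ell(1-w)\ge\beta w-\gamma(\beta)$ by (A.1), and $\kappa(\rho)=\max_{0\le\beta\le1}\{\beta\rho-\gamma(\beta)\}$.

The first lemma is the source of the constant $1/e=\gamma(1)$. It expresses information through hazard rates, in the spirit of Efron and Johnstone (1990).

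**Lemma 1** *Let $Y$ be bounded above and $dP^\lambda\propto e^{\lambda Y}dP$. For $0\le\lambda_0\le\dots\le\lambda_N$, probability weights $w_j$ and $\beta\in[0,1]$,*
$${\rm KL}\Big(\sum_jw_jP^{\lambda_j}\Big\|P\Big)\ge\beta\sum_jw_j{\rm KL}(P^{\lambda_j}\|P)-\gamma(\beta){\rm KL}(P^{\lambda_N}\|P).$$

*Proof* By the quantile transformation, take $P$ uniform on $(0,1)$ and $Y$ nondecreasing. Consider a bounded density $\pi$ with survival function $S$ and hazard ratio $a(u)=(1-u)\pi(u)/S(u)\in(0,1]$. Then
$$\log\pi(u)=\log a(u)+\int_0^u\frac{1-a(v)}{1-v}\,dv,\qquad\text{so}\qquad\int\pi\log\pi=\int_0^1\frac{S(u)\ell\{a(u)\}}{1-u}\,du.$$
For $P^{\lambda_j}$, the quantity $1/a_j(u)$ is the average of $e^{\lambda_j\{Y(v)-Y(u)\}}$ over $v>u$. Hence $a_N\le a_j\le1$ and $S_j\le S_N$.

The mixture has survival function $\bar S=\sum w_jS_j$ and hazard ratio $\bar a=\sum w_jS_ja_j/\bar S$. At each $u$, write $\bar a=1-\theta+\theta a_N$ with $\theta\in[0,1]$. Convexity of $\ell$ on $[a_N,1]$ gives $\sum w_jS_j\ell(a_j)\le\bar S\theta\ell(a_N)$. By (A.2),
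$$\bar S\ell(\bar a)\ge\bar S\{\beta\theta-\gamma(\beta)\}\ell(a_N)\ge\beta\sum_jw_jS_j\ell(a_j)-\gamma(\beta)S_N\ell(a_N).$$
Integrate against $du/(1-u)$. □

**Lemma 2** *For positive probability weights $w_j$ and $a_j\ge0$, let $\bar a=\sum w_ja_j$ and ${\rm Ent}(a)=\sum w_ja_j\log(a_j/\bar a)$. Then*
$$\big|{\rm Ent}(a)^{1/2}-{\rm Ent}(a')^{1/2}\big|^2\lesssim\sum_jw_j\log(e/w_j)\Big(\sqrt{a_j}-\sqrt{a_j'}\Big)^2.$$

*Proof* The derivative of ${\rm Ent}$ in $\sqrt{a_j}$ is $2w_j\sqrt{a_j}\log(a_j/\bar a)$. Since $a_j/\bar a\le1/w_j$, (A.1) bounds the squared dual norm of this gradient by
$$4\sum_j\frac{w_ja_j\log^2(a_j/\bar a)}{\log(e/w_j)}\lesssim\sum_jw_j\bar a\,\ell(a_j/\bar a)={\rm Ent}(a).$$
So $({\rm Ent}+\delta)^{1/2}$ has a universal Lipschitz constant for every $\delta>0$. Let $\delta\to0$. □

From now on $P=\bigotimes_kP_k$ is a finite product measure with expectation $E$, $Y_k$ is a real function of coordinate $k$, and $R=\sum Y_k$. For $dQ=f\,dP$, write
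$$r_k=dQ_k/dP_k,\qquad D=\sum_kE\ell(r_k),\qquad D^*=E\ell(f).$$

**Proposition 1** *Along a sequence with $L\to\infty$, suppose that $f\le e^L$ and $f\le e^{o(L)}f_0(R)$, where each $f_0\ge0$ is bounded and nondecreasing with $Ef_0(R)=1$. Then $D\ge L\kappa(D^*/L)-o(L)$. If $f_0$ is positive and log-concave, then $D\ge(1-1/e)D^*-o(L)$.*

The proof shows that, apart from a few large summands, $Q$ behaves like a mixture of ordered exponential tilts. Separating large summands is classical (Nagaev 1979). Approximation by tilts and by mixtures of product measures appears in Csiszár (1984) and Austin (2019). Here the truncation is defined through likelihood ratios, which makes it uniform over all distributions.

*Proof* Fix $\epsilon\in(0,1/4)$. Call a set negligible if its $Q$-probability tends to zero.

*Step 1: reductions.* A bounded monotone function is the pointwise limit of its linear interpolants on finite grids whose union is dense and contains its discontinuities. We may therefore take $f_0$ continuous, with $f\le e^{o(L)}f_0(R)$ off a negligible set. In the log-concave case $f_0$ is already continuous.

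Adjoin $\lceil5L\rceil$ coordinates that are independent fair bits under both $P$ and $Q$, with scores in $\{0,\sigma\}$. This leaves $D$ and $D^*$ unchanged and does not decrease $R$. For small $\sigma>0$ it increases $Ef_0(R)$ by at most a factor two, and we renormalize $f_0$. Put $\psi=\log f_0$.

*Step 2: truncation.* Let $\Gamma(x)=\sum_kQ(\log r_k>x)$. Then
$$\int_1^\infty\Gamma(x)\,dx=\sum_kE\,r_k(\log r_k-1)_+\le D\le L.$$
Hence some $x\in[L^{1/4},L^{1/2}]$ has $x\Gamma(x)\le4L/\log L$. Set $b=2x$.

For $\lambda>0$, there is a unique $a_k$ such that $\exp\{b-\lambda(a_k-Y_k)_+\}$ is a $P_k$-density, and it is continuous in $\lambda$. By bounded convergence, the sum of the divergences of these densities is continuous and tends to zero as $\lambda\to0$. As $\lambda\to\infty$, each added bit contributes $\log2$ in the limit. Choose $\lambda$ so that the sum is $3L$, and rescale the scores so that $\lambda=1$. Define
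$$\widehat R=\sum_k(Y_k\wedge a_k),\quad V_k=(Y_k-a_k)_+,\quad V=\sum_kV_k,\quad J=\{k:V_k>0\}.$$
Thus $R=\widehat R+V$. The number $\nu=\sum_kP(V_k>0)$ satisfies $\nu\ell(e^b)\le3L$, and $E_Q|J|\le\Gamma(b/2)+e^{b/2}\nu$. Therefore
$$\nu\to0,\qquad e^b\nu=o(L),\qquad bE_Q|J|=o(L).\tag{A.3}$$

For $0\le\lambda\le1$, let $P^\lambda$ be the product measure with marginal densities $\pi_k^\lambda\propto e^{\lambda(Y_k\wedge a_k)}$. We have $\pi_k^\lambda\le e^b$, because $\pi_k^1\le e^b$ and $E(\pi_k^1)^\lambda\ge e^{-(1-\lambda)b}$. Put
$$W_\lambda=\log\frac{dP^\lambda}{dP},\qquad K(\lambda)={\rm KL}(P^\lambda\|P).$$
The function $K$ increases continuously from $0$ to $3L$. By (A.1), the variance of $W_\lambda$ under $P^\lambda$ is $O(bL)=O(L^{3/2})$. Define
$$\Lambda_1(x)=\max_{0\le\lambda\le1}\{\lambda x-\log Ee^{\lambda\widehat R}\},\qquad\Lambda_2(v)=-\log P(V\ge v).$$
The function $\Lambda_1$ is nonnegative, convex and nondecreasing. At $x=E_{P^\lambda}\widehat R$, with $\lambda>0$, it has value $K(\lambda)$ and slope $\lambda$.

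If $\Lambda_1(x)\le2L$, choose $\lambda$ with $K(\lambda)=\Lambda_1(x)+L^{7/8}$. The event $|W_\lambda-K(\lambda)|\le L^{7/8}$ implies $\widehat R\ge x$, and by Chebyshev's inequality it has $P^\lambda$-probability at least $1/2$. Thus $P(\widehat R\ge x)\ge\frac12\exp\{-\Lambda_1(x)-2L^{7/8}\}$.

Increasing events of independent variables are positively correlated (Harris 1960), so $P(R\ge x+v)\ge P(\widehat R\ge x)P(V\ge v)$. Also $f_0(y)P(R\ge y)\le1$. Consequently, uniformly,
$$\psi(x+v)\le\Lambda_1(x)+\Lambda_2(v)+o(L)\qquad\text{if }\Lambda_1(x)\le2L.\tag{A.4}$$

*Step 3: strata.* For the first assertion put $N=\lceil1/\epsilon\rceil$. For the second put $N=\lceil D^*/(\epsilon L)\rceil+3$. Choose $\lambda_j$ with $K(\lambda_j)=K_j:=j\epsilon L$ for $0\le j\le N$. Write $W_j=W_{\lambda_j}$ and, for $j\ge1$, $x_j=E_{P^{\lambda_j}}\widehat R$. Define
$$\mathcal E_0=\{\widehat R<x_1\},\qquad\mathcal E_j=\{x_j\le\widehat R<x_{j+1}\}\ \ (0<j<N),\qquad\mathcal E_N=\{\widehat R\ge x_N\}.$$
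On $\mathcal E_j$ we have $W_j\ge K_j$. We claim that, off a negligible set,
$$\log f\le W_j+\Lambda_2(V)+\epsilon L+o(L)\qquad\text{on }\mathcal E_j.\tag{A.5}$$
For $j<N$ this follows from (A.4). For $j=N$ it is trivial wherever $W_N\ge L$, which proves the claim in the first case.

For the log-concave case, we first find a point at which (A.4) is nearly an equality. Let $\delta\to0$ so slowly that $\{b|J|>\delta L\}$ is negligible and $\delta L/\log L\to\infty$. For integers $i,l\ge0$,
$$P\{\Lambda_1(\widehat R)\ge i,\ \Lambda_2(V)\ge l,\ b|J|\le\delta L\}\le e^{\delta L-i-l}.$$
Indeed, the first event implies $W_\lambda\ge i$ for a fixed $\lambda$ depending on $i$. The likelihood ratio of $(V_k)_k$ under $P^\lambda$ against $P$ is at most $e^{b|J|}$, and $P\{\Lambda_2(V)\ge l\}\le e^{-l}$.

It follows that the event $\{\log f\le\Lambda_1(\widehat R)+\Lambda_2(V)-2\delta L,\ b|J|\le\delta L\}$ has $Q$-probability at most
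$$\sum_{i,l\ge0}\min(e^L,e^{i+l+2-2\delta L})\,e^{\delta L-i-l}\to0.$$
Also $Q\{\psi(R)>\log f+\delta L\}\le e^{-\delta L}$. By Markov's inequality, $Q(\log f\le D^*+\epsilon L)$ stays bounded away from zero. Hence some value $(x',v')$ of $(\widehat R,V)$, with $u'=x'+v'$, satisfies
$$\Lambda_1(x')+\Lambda_2(v')-o(L)\le\psi(u')\le D^*+\epsilon L+o(L).$$
In particular $x'\le x_{N-1}$. Put $h=x_N-x_{N-1}$. By (A.4) and convexity of $\Lambda_1$,
$$\psi(u'+h)-\psi(u')\le\Lambda_1(x'+h)-\Lambda_1(x')+o(L)\le\epsilon L+o(L)\le\{1+o(1)\}\lambda_Nh.$$
So $\psi(u'+h)\le K_N$, and the concave function $\psi$ has slope at most $\{1+o(1)\}\lambda_N$ beyond $u'+h$. On $\mathcal E_N$, let $u=\max(u'+h,x_N+V)$. Then (A.4) gives $\psi(u)\le K_N+\Lambda_2(V)+o(L)$, while
$$\psi(R)\le\psi(u+\widehat R-x_N)\le\psi(u)+\{1+o(1)\}(W_N-K_N).$$
This proves (A.5) where $W_N<L$.

*Step 4: the large summands.* Assign the coordinates independently and uniformly to $\lceil L^3\rceil$ groups. Given $J$, two of its members share a group with probability at most $|J|^2/L^3$. Since $\{|J|>L\}$ is negligible, we can fix an assignment for which such a coincidence is negligible.

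For $v>0$, let $\nu_k(v)\le1$ be the sum of $P(V_l\ge v)$ over the group of $k$. For $k\in J$, put $\zeta_k=-\log\nu_k(V_k)$. The group of $k$ contains some $V_l\ge v$ with $P$-probability at least $\nu_k(v)/2$. The groups are independent, so $\Lambda_2(V)\le\sum_{k\in J}(\zeta_k+1)$ when there is no coincidence.

Within one group, $\sum_kP\{V_k>0,\ \nu_k(V_k)\le u\}\le u$. Therefore
$$\sum_kE\{e^{(1-\epsilon)\zeta_k};V_k>0\}\le\lceil L^3\rceil/\epsilon.\tag{A.6}$$
Multiply (A.5) by $1-\epsilon$ and use $\log f\le L$. For a negligible set $\Omega$, we obtain on $\mathcal E_j$
$$\log f\le W_j+(1-\epsilon)\sum_{k\in J}\zeta_k+|J|+2\epsilon L+L1_\Omega+o(L).\tag{A.7}$$

*Step 5: each stratum is close to its tilt.* Put $w_j=Q(\mathcal E_j)$ and omit strata with $w_j=0$. Let $Q^j=Q(\cdot|\mathcal E_j)$ have expectation $E_j$ and marginal densities $r_{kj}$. Write $\pi_{kj}=\pi_k^{\lambda_j}$, and set
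$$A_j=\sum_kE\ell(r_{kj}),\qquad\eta_j=\sum_kE\big(\sqrt{r_{kj}}-\sqrt{\pi_{kj}}\big)^2.$$
Then
$$A_j=E_jW_j+\sum_kE\,\pi_{kj}\ell(r_{kj}/\pi_{kj}),\qquad A_j\le{\rm KL}(Q^j\|P)=E_j\log f+\log(1/w_j).\tag{A.8}$$
In particular, $A_j\ge K_j$ and $\eta_j\le L+\log(1/w_j)$.

In the identity in (A.8), apply the first inequality of (A.1) on $\{V_k=0\}$. On $\{V_k>0\}$ apply the second, with $y=(1-\epsilon)\zeta_k-2b$. By (A.6), the resulting terms $E(\pi_{kj}e^y;V_k>0)$ sum to at most $e^{-b}\lceil L^3\rceil/\epsilon=o(1)$. The sets $\{V_k>0\}$ contribute at most $E_j|J|+e^b\nu$ to $\eta_j$. With (A.7), this gives
$$A_j\ge E_j\log f+\eta_j-2\epsilon L-e_j,\qquad e_j=(2b+2)E_j|J|+LQ^j(\Omega)+o(L).$$
By (A.3), $\sum w_je_j=o(L)$. Hence
$$\bar A:=\sum_jw_jA_j\ge D^*-2\epsilon L-o(L).\tag{A.9}$$
Comparison with (A.8) also yields $\eta_j\le2\epsilon L+e_j+\log(1/w_j)$. Use this bound when $w_j\ge\epsilon^2$, and the cruder bound above otherwise. As $N\lesssim1/\epsilon$,
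$$\sum_jw_j\log(e/w_j)\eta_j\lesssim\epsilon\log(1/\epsilon)L+o(L).\tag{A.10}$$

*Step 6: mixing the strata.* Since $r_k=\sum_jw_jr_{kj}$, we have $D=\bar A-\sum_kE\,{\rm Ent}(r_{k\cdot})$. The same identity for the tilts, together with Lemma 1, gives
$$\sum_kE\,{\rm Ent}(\pi_{k\cdot})\le(1-\beta)\sum_jw_jK_j+\gamma(\beta)K_N\le(1-\beta)\bar A+\gamma(\beta)K_N.$$
The left side is at most $2L$. By Lemma 2, Minkowski's inequality and (A.10), it differs from $\sum_kE\,{\rm Ent}(r_{k\cdot})$ by $O\{\sqrt{\epsilon\log(1/\epsilon)}\}L+o(L)$. Using (A.9), uniformly in $\beta\in[0,1]$,
$$D\ge\beta D^*-\gamma(\beta)K_N-O\{\sqrt{\epsilon\log(1/\epsilon)}\}L-o(L).$$
For the first assertion, $K_N\le(1+\epsilon)L$, and we maximize over $\beta$. For the second, $K_N\le D^*+4\epsilon L$, and we take $\beta=1$. Finally let $\epsilon\to0$. □

*Proof of Theorem 1* Let $P$ be the law of $\mathbf Z_{\mathcal A}$ and $Q$ its law given $B_t=1$. Put $Y_k=g_k(Z_k)$ and $L=\log(1/q)$, so that $f\le e^L$. The law given $B_t=0$ has density at most $1/(1-q)$, and $(1-q)\log\{1/(1-q)\}\le q$. Hence
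$$\sum_{k\in\mathcal A}I_k-qD,\qquad I_{\mathcal A}-qD^*,\qquad H-qL\qquad\text{all lie in }[0,q].\tag{A.11}$$
Since $B_t\le1(T\le t)$, condition (1) gives $f\le e^{o(L)}f_0(R)$ with $f_0=F(t,\cdot)/P(T\le t)$. Under C2 we may instead take $f=f_0(R)$, where $f_0=\varphi/q$ and
$$\varphi(r)=E\,F(t\wedge C,r).$$
Proposition 1 now proves (i) and (ii).

In Example 1, $R\ge0$ exactly when no component equals $-1$ or some component equals $s$. Thus $q\sim(1+\alpha+\alpha')e^{-L}=e^{-L}/w$ and $Q(R\ge0)\to\rho_0$. The density $f$ is $1/q$ on $\{R\ge0\}$ and bounded elsewhere, so $D^*/L\to\rho_0$.

At $Y_k=-1,\ s,\ 0$, the density $r_k$ equals $1-w+o(1)$, $1/q$ and $1+O(L/s)$, respectively. Therefore
$$D/L\to\ell(1-w)+\rho_0-w=\kappa(\rho_0).$$
If $\rho_0=1$, replace the link by the Cox link $1-\exp\{-e^{a(r+1/2)}\}$. Since $R$ takes finitely many integer values, all the informations converge to those above as $a\to\infty$ for fixed $L$. Taking $a$ large enough for each $L$ completes (iii). □

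For Theorem 2 we use the inequality of Esseen (1968). If $Y_k'$ are independent copies of the $Y_k$ and $h>0$, then
$$\sup_xP(x\le R\le x+h)\lesssim\Big[\sum_kE\min\{1,(Y_k-Y_k')^2/h^2\}\Big]^{-1/2}.\tag{A.12}$$
We also use the following fact. If $\Psi$ is convex and $a,a'$ are bounded nondecreasing functions of one variable with $Ea'=0$, then
$$E\Psi(a+a')\ge E\Psi(a),\tag{A.13}$$
because the nondecreasing functions $\Psi'(a)$ and $a'$ have nonnegative covariance.

**Lemma 3** *If $f=f(R)$ is a bounded nondecreasing density, then $E|f-1|\lesssim\sqrt D$.*

*Proof* Let $\Psi(x)=\sqrt{1+x^2}-1$. It is convex and comparable to $\min(x^2,|x|)$. Also $\Psi(wx)\ge w^2\Psi(x)$ for $0\le w\le1$, and $\Psi(x-1)\lesssim\ell(x)$. We first show that
$$P(f>0)\le1/2\quad\text{implies}\quad\sum_kE\Psi(r_k-1)\gtrsim1.\tag{A.14}$$
Let $u$ be the lower $1/4$-quantile of $R$ under $P$, and $v$ its lower $1/8$-quantile under $Q$. Then $f(u)=0<f(v)$, so $u<v$ and $P(u\le R\le v)\ge1/4$. With $d_k=\min\{1,|Y_k-Y_k'|/(v-u)\}$, (A.12) gives $\sum Ed_k^2\lesssim1$.

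Let $\chi(R)$ be $0$ below $u$, $1$ above $v$, and linear in between. Then ${\rm Cov}(f,\chi)=E_Q\chi-E\chi\ge7/8-3/4$. Let $f_k$ and $\chi_k$ be the conditional expectations given $Y_1,\dots,Y_k$, and let a prime denote replacement of $Y_k$ by $Y_k'$. Orthogonality of martingale differences gives
$$\frac18\le\frac12\sum_kE(f_k-f_k')(\chi_k-\chi_k')\le\frac12\sum_kE|r_k-r_k'|d_k\le\sum_kE|r_k-1|d_k.$$
The middle step uses $|\chi_k-\chi_k'|\le d_k$. It also uses that $f_k-f_k'$ has the sign of $Y_k-Y_k'$, so the earlier variables can be integrated out. For $0<\theta\le1$ and $0\le d\le1$, we have $|x|d\le\theta d^2+O\{\Psi(x)/\theta\}$. A small universal $\theta$ yields (A.14).

For general $f$, let $\mu$ be a median of $f(R)$ and $w_\pm=E(f-\mu)_\pm\le1$. When $w_\pm>0$, (A.14) applies to $(f-\mu)_\pm/w_\pm$, with the scores negated for the minus sign. Both $(f-\mu)_+$ and $-(f-\mu)_-$ are nondecreasing. Thus (A.13) gives
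$$D\gtrsim\sum_kE\Psi(r_k-1)\gtrsim\max(w_+^2,w_-^2).$$
Finally, $E|f-1|\le2(w_++w_-)$. □

*Proof of Theorem 2* For (3), let $R_1$ be the part of $R$ indexed by $\mathcal M$, let $R_1'$ be an independent copy, and put $R_2=R-R_1$ and $\varphi_1(r)=E\varphi(r+R_2)$. Both $F(t,\cdot)$ and $\varphi-G(t)F(t,\cdot)$ are nondecreasing. The left side of (3) is therefore at most
$$E|\varphi(R_1+R_2)-\varphi(R_1'+R_2)|=E|\varphi_1(R_1)-\varphi_1(R_1')|\le2qE|\varphi_1(R_1)/q-1|,$$
where the equality holds by monotonicity. Apply Lemma 3 to $\varphi_1/q$, for which $qD\le\sum_{k\in\mathcal M}I_k$.

For (2), we may assume $q\le1/2$, since otherwise we can replace $B_t$ by $1-B_t$ and negate the scores. Let $f=\varphi/q$ and $L=\log(1/q)$. For $x>0$ define the layer
$$f^{(x)}=\int_0^\infty1(f>y)\,1\{e^{-2x}<P(f>y)\le e^{-x}\}\,dy,\qquad w_x=Ef^{(x)}.$$
Both $f^{(x)}$ and $f-f^{(x)}$ are nondecreasing in $R$. If $w_x>0$, the density $f^{(x)}/w_x$ is at most $e^{2x}$. It is supported on a set of probability at most $e^{-x}$, so its divergence is at least $x$.

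Proposition 1 holds along every sequence, and $2\kappa(1/2)>1/4$. Hence there is a universal $x_0$ such that the marginal divergences of this density sum to at least $x/4$ whenever $x\ge x_0$. By (A.13) and (A.2), $D\ge w_x^2x/8$. As $P(f>y)\le1/y$, for $x\ge x_0$ we get
$$Q(\log f>x+1)\le2E(f-e^x)_+\le2\sum_{i\ge0}w_{2^ix}\lesssim\sqrt{D/x}.$$
Integrating and using Lemma 3,
$$D^*\lesssim E|f-1|+\int_0^L\sqrt{D/x}\,dx\lesssim\sqrt{DL}.$$
The density given $B_t=0$ lies in $[0,2]$, where $\ell(x)\le|x-1|$. Thus $I_{\mathcal A}\le qD^*+qE|f-1|\lesssim q\sqrt{DL}$. Now (A.11) gives $I_{\mathcal A}^2\lesssim H\sum_{k\in\mathcal A}I_k$. □

*Proof of Theorem 3* (i) Let $Z_k$ be independent of $(X,\Delta)$. Condition on the outcomes and on the ordered values of $Z_k$. A table with cell sizes $n_j$ and failure counts $a_j$ has probability
$$\prod_j\binom{n_j}{a_j}\Big/\binom n{\sum_j a_j}\le(n+1)e^{-n\widehat I_k}.$$
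With $r$ cells there are at most $(n+1)^{2r-1}$ distinct choices of time, sizes and counts. Hence $P(\widehat\omega_k\ge\log p)\le p^{-1}\sum_{r\ge1}(n+1)^{-r}=1/(np)$.

(ii) The hypothesis implies $H\ge1/n$, so $q\wedge(1-q)\ge1/(4n^2)$. Let $\mu(z)=P(B_t=1|Z_k=z)$, a nondecreasing function of $g_k(z)$. Then $I_k=E\,{\rm kl}\{\mu(Z_k),q\}$, where the Bernoulli divergence ${\rm kl}(\cdot,q)$ is convex and at most $\log(4n^2)$.

Split $[0,1]$ into the interval where ${\rm kl}(\cdot,q)\le1/n$ and $O(\epsilon^{-1}\log n)$ intervals on each of which it varies by a factor at most $(1-\epsilon/4)^{-1}$. By C3, their preimages under $\mu$ give a partition $\mathcal P$ with $|\mathcal P|\lesssim m\epsilon^{-1}\log n$. Averaging $\mu$ over a cell keeps it in the same interval. So the information between $B_t$ and the cell is $\widetilde I\ge(1-\epsilon/4)I_k-1/n$.

Let $W\le\log(4n^2)$ be the log-likelihood ratio of this pair against independence, so $EW=\widetilde I$. For $0<\theta\le1/2$, Taylor's formula and (A.1) give
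$$Ee^{-\theta W}\le1-\theta\widetilde I+O(\theta^2\widetilde I\log n).$$
Take $\theta$ to be a small multiple of $\epsilon/\log n$. For $c_1$ large,
$$P\Big\{\sum_iW_i\le(1-\epsilon/2)n\widetilde I\Big\}\le e^{-\theta\epsilon n\widetilde I/4}\le n^{-3}.$$
Let $\bar B$ be the sample mean of $B_t$. Since $n\widehat I_k$ is a maximized log-likelihood ratio, it is at least $\sum_iW_i-n\,{\rm kl}(\bar B,q)$. By Chernoff's bound, the subtracted term exceeds $3\log n$ with probability at most $2n^{-3}$. Outside these events, $\widehat\omega_k\ge(1-\epsilon)nI_k-O(m\epsilon^{-1}\log^2n)\ge\log p$.

(iii) The left side is at most $2q$, so we may assume $s\le n$. By (ii), with probability at least $1-3n^{-2}$, every $k\in\mathcal M=\mathcal A\setminus\widehat{\mathcal A}$ has $\sup_tI_k\lesssim(\log p+m\log^2n)/n$. Apply (3). The $L^1$ error of $S(t|\mathbf Z_{\widehat{\mathcal A}})$ is at most twice that of any other function of $\mathbf Z_{\widehat{\mathcal A}}$, which gives the result. □

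*Proof of Theorem 4* The $I_k$, $k\in\mathcal A$, are equal. By Theorems 1 and 2, each condition in (i) gives $\liminf nI_k/\log p>1$. It also gives $s\le n$, since $sI_k\le\log2$. Theorem 3(i) and (ii) then prove (i).

For the lower bounds we use the form of Fano's inequality
$$P_1(\mathcal E)\log\{1/P_0(\mathcal E)\}\le{\rm KL}(P_1\|P_0)+\log2.\tag{A.15}$$
Draw $\mathcal A$ uniformly, and let $O$ be the outcome used by the rule. Let $P_1$ be the joint law of $\mathcal A$ and the data. Let $P_0$ make $\mathcal A$, the covariates and the outcomes independent. Then ${\rm KL}(P_1\|P_0)=nI(O;\mathbf Z_{\mathcal A})$. The event $\{\mathcal A\subseteq\widetilde{\mathcal A},\ |\widetilde{\mathcal A}|\le n^2\}$ has $P_1$-probability tending to one and $P_0$-probability at most $(n^2/p)^s$. Hence $nI(O;\mathbf Z_{\mathcal A})\ge\{1-o(1)\}s\log p$.

Taking $O=B_t$ gives the first bound in (ii). For the second, $B_t=\Delta$ and
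$$I(X,\Delta;\mathbf Z_{\mathcal A})\le I_{\mathcal A}+q\log M+(1-q)I(C;\mathbf Z_{\mathcal A}|\Delta=0).$$
The last term is at most $q$, because the conditional law of $(C,\mathbf Z_{\mathcal A})$ has density at most $1/(1-q)$ with respect to a product measure.

In (iii), some $k$ is selected with probability at most $n/(p-s)$ when inactive, and with probability tending to one when active. Apply (A.15) to the two laws of the observations of $(B_t,Z_k)$, whose divergence is $nI_k$. □

*Remark* The rate in Theorem 3(iii) cannot be improved. Take independent standard normal variables, no censoring, and $\log T=\theta s^{-1/2}\sum_{k\in\mathcal A}Z_k+\varepsilon$ with $\theta^2=s\log p/(16n)\le1$. Then ${\rm KL}(P_1\|P_0)\le s\log p/32$. If $|\widetilde{\mathcal A}|\le n\le\sqrt p$ and $p$ is large,
$$P_0(|\widetilde{\mathcal A}\cap\mathcal A|\ge s/2)\le2^s(n/p)^{s/2}\le p^{-s/8}.$$
By (A.15), half of $\mathcal A$ is missed with probability at least $3/4-o(1)$. On that event the omitted part of $\log T$ is normal with variance at least $\theta^2/2$, so the error at $t=1$ is at least a constant times $\theta$.

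*Proof of Theorem 5* Let $Y_k$ be the $k$th summand in (4), with characteristic function $\phi$. The pole at $-1$ gives $P(|Y_1|>y)\sim c/y$ for some $c>0$, and hence $P(|Y_1-Y_2|>y)\sim2c/y$. For small $u$,
$$1-|\phi(u)|^2\ge(1-\cos1)P\{1\le|u(Y_1-Y_2)|\le2\}\gtrsim|u|.$$
Any variable $U$ satisfies $\sup_xP(x\le U\le x+h)\lesssim h\int_{|u|\le1/h}|Ee^{iuU}|\,du$ (Esseen 1968). Applying this with a large fixed $h$ and covering by intervals, we obtain for all $h\ge0$
$$\sup_xP\Big(x\le\sum_{k=2}^sY_k\le x+h\Big)\lesssim(1+h)/s.\tag{A.16}$$
Removing $Y_1$ from $\log T$ makes it independent of $Z_1$. Hence
$$\sup_{t,z}|{\rm Cov}\{1(T>t),1(Z_1<z)\}|\lesssim E\min\{1,(1+|Y_1|)/s\}\lesssim(\log s)/s.$$
The empirical covariances converge uniformly at rate $n^{-1/2}$, whatever the distribution. With $\theta=(\log p/n)^{1/2}\le1$, it follows that $\|\widehat d_1\|_n=o_P(\theta)$.

For an inactive $k$, compare the true law of $(T,Z_k)$ with the law having the same margins and copula density $1+\theta(1-2u)(1-2v)$. Under the latter, the covariance function is $-\theta u(1-u)v(1-v)$, so $\|\widehat d_k\|_n\ge\theta/60$ with probability tending to one. The likelihood ratio of the sample has second moment $(1+\theta^2/9)^n\le p^{1/9}$. By the Cauchy–Schwarz inequality, the same event has true probability at least $p^{-1/9}/2$ for large $n$.

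Given the responses, the inactive utilities are i.i.d., and their law does not depend on the responses. Since $p^{8/9}/n\to\infty$, more than $n$ of them satisfy $\|\widehat d_k\|_n\ge\theta/60$ with probability tending to one. This proves the first assertion.

For the second, take $t$ to be the median of $T$. By (A.16), removing $\varepsilon$ changes $B_t$ with probability $O(1/s)$, so $\rho\to1$. Then (2) gives $I_k\gtrsim1/s$ for each active $k$. Condition C3 holds with $m=5$, and Theorem 3 completes the proof. □
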